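# Higher-order accurate confidence bands for derivatives of dependent functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spline confidence bands for a derivative of the mean of repeatedly observed curves are known to attain their nominal level as the number $n$ of subjects grows. Gaussian approximations that allow an arbitrary covariance cannot in general be more accurate than $n^{-1/2}$. We keep the spline estimator and the asymptotic width of the band, and calibrate the width by a $k$-fold bootstrap based on half of the subjects. For every fixed $k$ and $\kappa>0$, the coverage error is $O(n^{-k+\kappa})$ when the grid size is a sufficiently large, explicit power of $n$ and the number of knots is suitably chosen. We assume a smooth mean, curves whose derivative is Hölder continuous with positive variance, nonvanishing measurement errors that are independent along the grid, and moments of all orders. The within-subject dependence is arbitrary and no Cramér condition is needed: both the curves and the errors may have discrete distributions.

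## 1. Introduction

Many longitudinal studies record a whole curve at each visit of a subject. The rate of change of the mean curve is often the quantity of interest, and a simultaneous confidence band (SCB) describes the uncertainty about it. This work concerns how close the true coverage of such a band can be brought to its nominal level.

Spline SCBs for derivatives were constructed in [7] for independent curves, and by Cao [6] for repeated, dependent curves. Theorem 1 of [6] shows that the spline estimator is uniformly equivalent to the average of the unobserved derivative curves, and that the associated band has coverage $1-\alpha+o(1)$. More recently, [4] obtained near-optimal uniform rates and a central limit theorem for derivatives, and [5] studied bands for the mean from sparse to dense designs. These distributional results are of first order.

Rates for the coverage error can be sought in the theory of high-dimensional maxima. For bounded summands with arbitrary covariance, [8] obtained the rate $n^{-1/2}$ up to logarithms, with matching lower bounds. Near $n^{-1/2}$ Gaussian and bootstrap approximations are given in [17]. If $\beta_n$ denotes $\sqrt n$ times the smoothing bias, this route leads at best to a bound of order $n^{-1/2}+\beta_n$.

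The faster rates that we know of require more structure. In [9], the rate $n^{-1}$ is obtained, up to logarithms, for summands with vanishing third moments and a nondegenerate Gaussian component. In [15], wild and double wild bootstraps are shown to be second-order accurate for vectors that have Stein kernels. Accuracy of arbitrary order through bootstrap iteration goes back to [3, 14], where it rests on Edgeworth expansions in a fixed dimension.

Three difficulties arise in the model of [6]. First, the number of spline coefficients grows and may exceed $n$. Second, the data may be lattice valued, so the usual conditions for Edgeworth expansions fail. Third, differentiation makes even the covariance of the noise component nearly singular.

We show that the measurement errors nevertheless smooth the coverage probability, both in the sample and at every level of resampling. With $N_\mu$ knots, the $k$-fold bootstrap band for the $\nu$-th derivative has coverage error at most

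$$
n^{o(1)}\left(n^{-k}+\beta_n^2+n^{-1/2}\beta_n+n^{-1/2}N_\mu^{-\nu}\right).
$$

Every term is smaller than $n^{-1/2}+\beta_n$ by a power of $n$, and the asymptotic width is that of [6]. In return, we assume all moments, Hölder continuous derivative paths, a grid of polynomial size and a noise variance bounded below. We also take $N_\mu$ near the upper end of the range allowed in [6].

The iteration is the additive scheme of Hall and Martin [14]. Smoothing by a Gaussian component appears in [9], and the analysis of bootstrap chains through smooth functionals is in the spirit of [16]. Our use of truncated inclusion–exclusion resembles that in [12].

Section 2 describes the model and the estimator. Section 3 defines the bands and states the results, and Section 4 comments on their computation. Assumptions and proofs are in the Appendix.

## 2. The model and estimates

### 2.1. Background on dependent functional data

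We observe

$$
Y_{ijl}=X_{ij}(l/N)+\varepsilon_{ijl},\qquad 1\le i\le n,\quad 1\le j\le m,\quad 1\le l\le N, \tag{2.1}
$$

where $EX_{ij}=\mu$ on $[0,1]$. The subjects $i$ are independent and identically distributed. The error vectors $(\varepsilon_{ijl})_{j\le m}$ are centered, independent over $l$, and independent of the curves. The dependence over the visits $j$ is unrestricted. Put

$$
U_i=\frac1m\sum_{j=1}^m(X_{ij}-\mu),\qquad \bar\varepsilon_{il}=\frac1m\sum_{j=1}^m\varepsilon_{ijl},\qquad \Omega(s,t)=EU_1^{(\nu)}(s)U_1^{(\nu)}(t).
$$

The infeasible estimator of $\mu^{(\nu)}$ is $\bar\mu^{(\nu)}=(nm)^{-1}\sum_{i,j}X_{ij}^{(\nu)}$. Let $\zeta$ be a centered Gaussian process with covariance $\Omega(s,t)\{\Omega(s,s)\Omega(t,t)\}^{-1/2}$, and let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup_s|\zeta(s)|$. The band of [6] has half-width $n^{-1/2}\Omega(s,s)^{1/2}Q_{1-\alpha}$.

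### 2.2. Estimation procedure

As in [6], $\hat\mu$ is the least squares fit to all observations by a spline of order $p$ with $N_\mu$ equally spaced interior knots, and $1\le\nu\le p-2$. Let $b_1,\dots,b_d$, with $d=N_\mu+p-\nu$, be the B-splines of order $p-\nu$ on these knots. They are nonnegative and sum to one. For $u\in\mathbb R^d$ write

$$
[u](s)=\sum_{J=1}^d u_Jb_J(s).
$$

Let $\mathbf B$ be the design matrix of the B-splines of order $p$. Let $\mathbf D$ map the coefficients of a spline to those of its $\nu$-th derivative. With $\bar{\mathbf Y}_i=(m^{-1}\sum_jY_{ijl})_{l\le N}$, we have

$$
W=\mathbf D(\mathbf B^{\mathrm T}\mathbf B)^{-1}\mathbf B^{\mathrm T},\qquad V_i=W\bar{\mathbf Y}_i,\qquad \hat\mu^{(\nu)}=\frac1n\sum_{i=1}^n[V_i]. \tag{2.2}
$$

## 3. Confidence bands

### 3.1. Iterated bootstrap bands

Fix $\alpha\in(0,1)$ and let $n_1=\lfloor n/2\rfloor$. For a distribution $F$ on $\mathbb R^d$, let $m_F$ be its mean and $\sigma(F)$ its vector of coordinatewise standard deviations. Under $\mathbb P_F$, draw $x_1,\dots,x_n$ independently from $F$ and set

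$$
S=\frac1{\sqrt n}\sum_{i=1}^n(x_i-m_F),\qquad \hat F=\frac1{n_1}\sum_{i=1}^{n_1}\delta_{x_i},\qquad T=\sup_{s\in[0,1]}\frac{|[S](s)|}{[\sigma(\hat F)](s)},
$$

with $0/0=0$. Define $q_0=0$ and

$$
q_{k+1}(F)=q_k(F)+\inf\left\{a:\ \mathbb P_F\{T\le q_k(\hat F)+a\}\ge1-\alpha\right\}. \tag{3.1}
$$

An infinite value of the infimum is replaced by zero. Let $\hat P$ be the empirical distribution of $V_1,\dots,V_{n_1}$. The band of order $k$ is

$$
\hat\mu^{(\nu)}(s)\pm n^{-1/2}q_k(\hat P)\,[\sigma(\hat P)](s),\qquad s\in[0,1]. \tag{3.2}
$$

Its center uses all subjects. Only its half-width is computed from the first $n_1$.

### 3.2. Coverage and width

**THEOREM 1.** *Suppose that Assumptions (A1)–(A4) in the Appendix hold, and put $\beta_n=n^{1/2}N_\mu^{\nu-p}$. For every integer $k\ge1$ and every $\kappa>0$, the probability that (3.2) contains $\mu^{(\nu)}(s)$ for all $s\in[0,1]$ is*

$$
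1-\alpha+O\left\{n^{\kappa}\left(n^{-k}+\beta_n^2+n^{-1/2}\beta_n+n^{-1/2}N_\mu^{-\nu}\right)\right\}.
$$

*If the errors $\bar\varepsilon_{il}$ are Gaussian, the last term can be omitted.*

The gain in accuracy costs no width to first order. The first statement of the next theorem is the oracle property of [6], under the present assumptions.

**THEOREM 2.** *Under Assumptions (A1)–(A4), for every $k\ge1$,*

$$
\sup_s\sqrt n\,|\hat\mu^{(\nu)}(s)-\bar\mu^{(\nu)}(s)|=o_P(1),\qquad
\sup_s\left|q_k(\hat P)[\sigma(\hat P)](s)-Q_{1-\alpha}\Omega(s,s)^{1/2}\right|=o_P(1).
$$

Substituting the knot choice (A4) in Theorem 1 gives the following.

**COROLLARY 1.** *Suppose that Assumptions (A1)–(A4) hold and $N\ge n^\theta$, where*

$$
\theta\ge(1+2\nu)\max\left\{\frac{k}{p-\nu},\ \frac{k-1/2}{\nu}\right\}.
$$

*Then the coverage error of (3.2) is $O(n^{-k+\kappa})$ for every $\kappa>0$. For Gaussian errors, $\theta\ge(1+2\nu)k/(p-\nu)$ suffices.*

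**REMARK 1.** The simulations of [6] use $p=4$, $\nu=1$ and $N=n$. For these values, and with knots as in (A4), one bootstrap level gives the error $O(n^{-1+\kappa})$ for Gaussian measurement errors. It gives $O(n^{-5/6+\kappa})$ for any errors satisfying (A3).

**REMARK 2.** Our assumptions allow $U_i=\pm\phi$ with equal probabilities, where $\phi^{(\nu)}$ is positive and Lipschitz. The standardized maximal deviation of $\bar\mu^{(\nu)}$ is then the modulus of a normalized sum of random signs. It has atoms of order $n^{-1/2}$, so its distribution is at least that far from the Gaussian limit. For this reason, our proof does not pass through the infeasible estimator.

## 4. Implementation

One first fits a spline to the average curve of each subject, which gives the $V_i$. The value $q_1(\hat P)$ is the $(1-\alpha)$-quantile of $T$ over resamples of size $n$ from $\hat P$. To obtain $q_2(\hat P)$, compute $q_1$ from the first half of every resample, and add the $(1-\alpha)$-quantile of $T-q_1(\hat F)$ to $q_1(\hat P)$. Each further order adds one level of resampling. No eigenfunctions or working correlation structure are estimated.

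Theorem 1 refers to exact bootstrap quantiles and does not include Monte Carlo error. We report no numerical study, and we do not claim that the terms involving $N_\mu$ are optimal.

## Appendix

Write $L=\log n$ and $h=1/(N_\mu+1)$. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|_2$. For a function $g$, put $\mathbf g=(g(l/N))_{l\le N}$. The positive constants $c,C$ do not depend on $n$, which is taken large.

We write $x_n\prec y_n$ if $|x_n|=O(n^\kappa y_n)$ for every $\kappa>0$. A sequence is *negligible* if it is $O(n^{-K})$ for every $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. For random $x_n$, the relation $x_n\prec y_n$ means that $|x_n|\le n^\kappa y_n$ w.o.p. for every $\kappa>0$.

### A.1. Technical assumptions

**(A1)** The derivative $\mu^{(p-1)}$ is Lipschitz, and $1\le\nu\le p-2$.

**(A2)** The law of $U_1$ does not depend on $n$. For some $\gamma\in(0,1]$, the $\gamma$-Hölder norm $\|U_1^{(\nu)}\|_{C^\gamma}$ has moments of all orders. Also, $\min_s\Omega(s,s)>0$.

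**(A3)** Uniformly in $l$ and $N$, $\operatorname{Var}\bar\varepsilon_{1l}\ge c$ and $E|\bar\varepsilon_{1l}|^q\le C_q$ for every $q$.

**(A4)** $n^\theta\le N\le n^C$ for some $\theta>(1+2\nu)/\{2(p-\nu)\}$, and $N_\mu\asymp(N/\log^2n)^{1/(1+2\nu)}$.

The lower bound on $N$ is that of [6], and this $N_\mu$ satisfies the knot condition there. Under (A4),

$$
Nh^{1+2\nu}\asymp L^2,\qquad n^{-C}\le h\le n^{-c},\qquad n^{-C}\le\beta_n\le n^{-c}.
$$

### A.2. Error decomposition for the spline estimator

The maps $\sigma$ and $q_k$ are translation invariant. We therefore center the coefficient vectors, so that from now on $V_i=W\mathbf U_i+W\bar{\boldsymbol\varepsilon}_i$. Denote their law by $P$. With $S=n^{-1/2}\sum_iV_i$,

$$
\sqrt n(\hat\mu^{(\nu)}-\mu^{(\nu)})=[S]+\beta,\qquad \beta=\sqrt n([W\boldsymbol\mu]-\mu^{(\nu)}). \tag{A.1}
$$

**LEMMA 1.** *(a) For some $\vartheta<1$ and all $\mathbf g\in\mathbb R^N$,*

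$$
|W_{Jl}|\le \frac{C\vartheta^{|J-l/(Nh)|}}{Nh^{1+\nu}},\qquad \sum_lW_{Jl}^2\le CL^{-2},\qquad \|W\mathbf g\|\le Ch^\nu\max_l|g_1+\dots+g_l|.
$$

*(b) For $\gamma\in(0,1]$ and $s$ in the support of $b_J$, we have $|(W\mathbf g)_J-g^{(\nu)}(s)|\le Ch^\gamma\|g^{(\nu)}\|_{C^\gamma}$. With $\mathbf b=(b_J)_{J\le d}$,*

$$
\|\beta\|_\infty\le C\beta_n,\qquad |\beta(s)-\beta(s')|\le C\beta_n|\mathbf b(s)-\mathbf b(s')|_2.
$$

*(c) For every $y\in\mathbb R^d$ and every set $\mathcal J$ of $\ell$ indices, there is $\mathbf g\in\mathbb R^N$ such that $(W\mathbf g)_J=y_J$ on $\mathcal J$ and $|\mathbf g|_2\le C\ell^{\nu+1/2}L\|y\|$.*

PROOF: (a) The $L^2$ Gram matrix of the B-splines is banded, with eigenvalues of order $h$ [10]. Its entries differ from those of $N^{-1}\mathbf B^{\mathrm T}\mathbf B$ by $O(1/N)=o(h)$. Thus $\mathbf B^{\mathrm T}\mathbf B$ has eigenvalues of order $Nh$.

A positive definite matrix $A$ with bounded bandwidth and bounded condition number satisfies $|(A^{-1})_{JK}|\le C\|A^{-1}\|_{\rm op}\vartheta^{|J-K|}$ [11]. The matrix $\mathbf D$ is a product of $\nu$ maps of the form $(a_J)\mapsto(\omega_J(a_{J+1}-a_J))$, with $\omega_J\asymp h^{-1}$. These facts give the first two bounds. The third follows by summation by parts in $\mathbf B^{\mathrm T}\mathbf g$, since B-splines have bounded variation.

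(b) If $g$ is a polynomial of degree less than $p$, then $[W\mathbf g]=g^{(\nu)}$. For the first claim, subtract from $g$ its Taylor polynomial of degree $\nu$ at $s$, and apply (a) to the remainder. The same argument for $\mu$, with degree $p-1$, gives $|\beta|\le C\beta_n$ and, between knots, $|\beta'|\le C\beta_n/h$.

Splines of order at least two reproduce linear functions. With the Greville points $s_J^*$, this gives $s-s'=\sum_J(s_J^*-s)\{b_J(s)-b_J(s')\}$. Hence

$$
|s-s'|\le C(|s-s'|+h)\,|\mathbf b(s)-\mathbf b(s')|_2,
$$

which proves the last claim.

(c) To solve $\omega_J(a_{J+1}-a_J)=y_J$ on $\mathcal J$, sum along each maximal run of $\mathcal J$, starting from zero. This prescribes at most $2\ell$ entries, each bounded by $C\ell h\|y\|$. Repeat the step $\nu$ times and set the remaining entries to zero. We obtain $a$ with $\mathbf Da=y$ on $\mathcal J$, having at most $C\ell$ nonzero entries, each bounded by $C(\ell h)^\nu\|y\|$. Take $\mathbf g=\mathbf Ba$. Then $W\mathbf g=\mathbf Da$ and $|\mathbf g|_2^2\le CNh|a|_2^2$. ∎

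By Lemma 1, uniformly in $J$ and in $s$ in the support of $b_J$,

$$
\sigma_J(P)=\Omega(s,s)^{1/2}+o(1),\qquad \operatorname{Var}(V_{1,J+1}-V_{1,J})\le CL^{-2}. \tag{A.2}
$$

By the Marcinkiewicz–Zygmund inequality, the coordinates of $V_1$ have bounded moments of every order. A union bound and a diagonal argument give a deterministic $1\le M_n\prec1$ such that, w.o.p., all $\|V_i\|$ and $|\bar\varepsilon_{il}|$ are at most $M_n$.

### A.3. Smoothing by the measurement errors

The objects in this subsection are used only in the proofs. Let $\xi\sim N(0,I_d)$. For a continuous function $f$, define

$$
\varphi_a^f(u)=\mathbb P\{[u+a\xi]+f\le0\text{ on }[0,1]\},\qquad \psi_a^f(w,t)=\varphi_a^f(w-t)\,\varphi_a^{-f}(-w-t).
$$

Thus $\psi_0^f(w,t)$ is the indicator that $|[w]+f|\le[t]$ on $[0,1]$. Put $R=\lceil L^5\rceil$, $\eta=L^{-5\nu-11}$ and

$$
\lambda_j=(-1)^j\binom{2R}{R+j}\Big/\binom{2R}{R},\qquad \Psi^f=-\sum_{1\le|j|\le R}\lambda_j\psi^f_{j\eta}.
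$$

Then $|\lambda_j|\le1$, $\Psi^f(-w,t)=\Psi^{-f}(w,t)$, and

$$
\psi_0^f-\Psi^f=\sum_{|j|\le R}\lambda_j\psi^f_{j\eta} \tag{A.3}
$$

is a normalized difference of order $2R$.

Derivatives are measured as multilinear forms with respect to $\|\cdot\|$. We use the elementary interpolation inequality

$$
|g^{(r)}(0)|\le C_{r'}\left(\ell^{-r}\sup_{[0,\ell]}|g|+\ell^{r'-r}\sup_{[0,\ell]}|g^{(r')}|\right),\qquad r<r'. \tag{A.4}
$$

**LEMMA 2.** *The following bounds hold uniformly in the arguments.*

*(a) $\Psi^f$ and its derivatives of each fixed order are $\prec1$, uniformly in $f$.*

*(b) $\sum_{J,K}|\partial_{w_J}\partial_{w_K}\Psi^0|\prec1$.*

*(c) $\Psi^\beta-\Psi^{-\beta}$ and its derivatives of each fixed order are $\prec\beta_n$. Moreover, $\Psi^\beta+\Psi^{-\beta}-2\Psi^0\prec\beta_n^2$.*

PROOF: By the product rule and its version for second differences, it suffices to prove the corresponding bounds for $\varphi_a^f$, where $\eta\le a\le1$.

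(a) For every rectangle $A\subset\mathbb R^d$, the standard Gaussian density $\phi_d$ satisfies [2, 13]

$$
\sum_{J_1,\dots,J_r}\Big|\int_A\partial_{J_1}\cdots\partial_{J_r}\phi_d\Big|\le C_r(\log d)^{r/2}.
$$

Divide the indices into residue classes modulo $p-\nu$. Exactly one B-spline of each class is active on a knot interval. Given the coordinates of $\xi$ outside one class, the event defining $\varphi_a^f$ is therefore a rectangle in the remaining coordinates.

By multilinearity, we may take directions $x_1,\dots,x_r$ of norm at most one, each supported on a single class. Put $g(v)=\varphi_a^f(u+\sum_iv_ix_i)$ for $v\in\mathbb R^r$. The preceding bound shows that every pure partial derivative of $g$ is $\prec1$.

The multiplier $\prod_i\omega_i/(1+\sum_i\omega_i^{2r+2})$ and all its derivatives are integrable on $\mathbb R^r$. Its inverse Fourier transform is therefore integrable, and

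$$
\|\partial_1\cdots\partial_rg\|_\infty\le C\Big(\|g\|_\infty+\sum_i\|\partial_i^{2r+2}g\|_\infty\Big)\prec1.
$$

(b) Let $H$ be the Hessian of $\varphi_a^0$. Fix an offset $o$, take independent random signs $x_J$, and put $y_{J+o}=x_J\operatorname{sign}H_{J,J+o}$, with the other entries of $y$ zero. Then $\sum_J|H_{J,J+o}|=E\,x^{\mathrm T}Hy\prec1$ by (a).

If $|J-K|\ge p-\nu$, conditioning on the other coordinates gives a product of two lower half-lines, so $H_{JK}\ge0$. The sum of these entries is $\mathbf 1^{\mathrm T}H\mathbf 1$ minus the sum over boundedly many diagonals. It is therefore $\prec1$.

(c) The values $\varphi_a^{\pm\beta}(u)$ lie between $\varphi_a^0(u+\|\beta\|_\infty\mathbf 1)$ and $\varphi_a^0(u-\|\beta\|_\infty\mathbf 1)$. Hence $\varphi_a^{\pm\beta}-\varphi_a^0\prec\beta_n$. Apply (A.4) along lines, with $\ell=n^{-\kappa}$ and $r'$ large, and polarize. Since $\kappa$ is arbitrary, all derivatives of this difference are also $\prec\beta_n$.

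For the second difference, let $Z(v)=\max_s([u+a\xi]+v\beta)(s)$, which is convex in $v$. Let $g$ be an independent centered normal variable with $E|g|=1$. By Lemma 1(b), the increment variances of $[u+a\xi]+g\beta$ are at most those of $[u+a'\xi]$, where $a'^2=a^2+C\beta_n^2$.

For Gaussian processes with equal means, larger increment variances give a larger expected supremum (the Sudakov–Fernique inequality [1]). Together with Jensen's inequality, this gives

$$
\tfrac12E\{Z(1)+Z(-1)\}\le EZ(g)\le EZ(0)+(a'-a)E\|\xi\|.
$$

Thus the nonnegative variable $Z(1)+Z(-1)-2Z(0)$ has expectation $\prec\beta_n^2$.

Put $\rho(y)=(\varphi_a^\beta+\varphi_a^{-\beta}-2\varphi_a^0)(u-y\mathbf 1)$. Let $K_\ell$ be a smooth, compactly supported kernel of order $r'$ and bandwidth $\ell=n^{-\kappa}$, and set $\chi(x)=\int_x^\infty K_\ell$. Since $|Z(\pm1)-Z(0)|\le C\beta_n$, Taylor's formula gives

$$
\int\rho K_\ell=E\{\chi(Z(1))+\chi(Z(-1))-2\chi(Z(0))\}\prec\ell^{-2}\beta_n^2.
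$$

By (a), $\rho(0)-\int\rho K_\ell\prec\ell^{r'}$. Taking $\kappa$ small and then $r'$ large proves $\rho(0)\prec\beta_n^2$. ∎

The next lemma is the main step. It shows that the noise allows the coverage indicator to be replaced by $\Psi^f$.

**LEMMA 3.** *Let $\epsilon_{il}$, $i\le n$, $l\le N$, be independent and centered, with $E|\epsilon_{il}|^q\prec1$ uniformly in $i,l$ for every $q$. Suppose that each $e_l=n^{-1/2}\sum_i\epsilon_{il}$ has variance in $[c,C]$, and let $z=W\mathbf e$. Then $\|z\|\le2L^{-1/4}$ w.o.p. Uniformly over $f\in\{0,\beta\}$ and nonrandom $w,t$ with*

$$
\min_Jt_J\ge c,\qquad \max_J|w_{J+1}-w_J|\le5L^{-1/4}, \tag{A.5}
$$

*we have $E(\psi_0^f-\Psi^f)(w+z,t)\prec n^{-1/2}h^\nu$. If $\mathbf e$ is Gaussian, this expectation is negligible.*

PROOF: In Steps 1–3, $\mathbf e$ is Gaussian. Lemma 1(a) then gives $\|z\|\le L^{-1/4}$ w.o.p.

*Step 1: reduction to a translation.* In all terms of (A.3), represent the two factors by the same independent Gaussian vectors $\xi,\xi'$. Up to a negligible error, we may fix them with norms at most $L$. Let $\varsigma_J=1$ and $x_J=\xi_J$ if $w_J\ge0$. Otherwise let $\varsigma_J=-1$ and $x_J=-\xi_J'$.

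Suppose that $\|z\|\le L^{-1/4}$ and $|j|\le R$. On a knot interval with an active index satisfying $w_J<0$, the upper constraint $[w+z-t+j\eta\xi]+f\le0$ holds automatically, by (A.5). The lower constraint holds automatically if some active index has $w_J\ge0$.

Let $A$ be the set of $v\in\mathbb R^d$ such that $\varsigma([w+v]+f)\le[t]$ on every knot interval whose active indices share one sign $\varsigma$. It now suffices to show that

$$
\sum_{|j|\le R}\lambda_j\,\mathbb P(z+j\eta x\in A)\quad\text{is negligible}. \tag{A.6}
$$

*Step 2: local shifts and near independence.* Group the knot intervals into consecutive blocks, each containing between $L^2$ and $3L^2$ intervals. Let $E_b(y)$ be the event that $z+y$ violates a constraint of $A$ in block $b$. This event increases with each $\varsigma_Jy_J$.

Put $K=\lceil L^3\rceil$. Any $K$ blocks involve at most $CL^5$ coordinates. By Lemma 1(c), adding $y$ to these coordinates has the same effect as adding a vector $\mathbf g$ to $\mathbf e$, where

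$$
\Big(\sum_lg_l^2/\operatorname{Var}e_l\Big)^{1/2}\le CL^{5\nu+7/2}\|y\|. \tag{A.7}
$$

For $\|y\|\le2R\eta L$, the right side is $O(L^{-3/2})$. The likelihood ratio of the shift then lies in $[1/2,2]$ w.o.p. under both laws. Therefore, up to negligible terms,

$$
\tfrac12\mathbb P\{E_b(0)\}\le\mathbb P\{E_b(y)\}\le2\mathbb P\{E_b(0)\}. \tag{A.8}
$$

Define $\tilde z_J$ by keeping only the terms $W_{Jl}e_l$ with $|J-l/(Nh)|\le L^2/4$, and define $\tilde E_b(y)$ from $\tilde z$. The events $\tilde E_b(y)$ with $b$ of a given parity are independent.

By Lemma 1(a), $z_J-\tilde z_J$ has variance at most $e^{-cL^2}$. Outside an event of probability $e^{-n}$ we thus have $\|z-\tilde z\|\le\eta$, and so

$$
\tilde E_b(y-\eta\varsigma)\subset E_b(y)\subset\tilde E_b(y+\eta\varsigma).
$$

The same inclusions hold with $E$ and $\tilde E$ interchanged. Put $\Lambda=\sum_b\mathbb P\{E_b(0)\}$. By (A.8), for $|j|\le R$,

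$$
\Lambda/2-1\le\sum_b\mathbb P\{\tilde E_b(j\eta x\pm\eta\varsigma)\}\le2\Lambda+1. \tag{A.9}
$$

*Step 3: inclusion–exclusion.* Suppose that $\Lambda>L^2$. One parity class then contributes at least $L^2/5$ to the sum in (A.9). Each probability in (A.6) is at most $e^{-L^2/5}+e^{-n}$, and (A.6) follows.

Suppose instead that $\Lambda\le L^2$. Let $\mathcal V$ count the events $E_b(j\eta x)$ that occur, and let $\tilde{\mathcal V}$ count the events $\tilde E_b(j\eta x+\eta\varsigma)$. The Bonferroni inequalities give

$$
\Big|\mathbb P(\mathcal V=0)-\sum_{|\mathcal S|<K}(-1)^{|\mathcal S|}p_{\mathcal S}(j)\Big|\le E\binom{\mathcal V}{K},\qquad p_{\mathcal S}(v)=\mathbb P\Big\{\bigcap_{b\in\mathcal S}E_b(v\eta x)\Big\}.
$$

Use $\binom vK\le2^{-K}3^v$, and apply the Cauchy–Schwarz inequality to the two parity classes. By (A.9),

$$
E\binom{\mathcal V}K\le2^{-K}E\,3^{\tilde{\mathcal V}}+d^Ke^{-n}\le2^{-K}e^{4(2\Lambda+1)}+d^Ke^{-n},
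$$

which is negligible.

For each $\mathcal S$, the value $p_{\mathcal S}(v)$ is the probability that $\mathbf e+v\mathbf g$ belongs to a fixed Borel set. By (A.7), the standardized length $\varrho$ of $\mathbf g$ is $O(L^{-13/2})$. Differentiate the Gaussian density and use the $L^2$ norm of the Hermite polynomial to obtain

$$
\sup_v|p_{\mathcal S}^{(2R)}(v)|\le\varrho^{2R}\sqrt{(2R)!}\le(2R\varrho^2)^R\le e^{-R}.
$$

Hence $|\sum_j\lambda_jp_{\mathcal S}(j)|\le e^{-R}$. There are at most $e^{CL^4}$ sets $\mathcal S$, while $R\ge L^5$. This proves (A.6).

*Step 4: general errors.* We use Sakhanenko's theorem [18]. For $q>2$, independent centered variables $\epsilon_r$ can be coupled with independent centered normal variables $g_r$ of the same variances so that

$$
E\max_u\Big|\sum_{r\le u}(\epsilon_r-g_r)\Big|^q\le C_q\sum_rE|\epsilon_r|^q.
$$

Apply it to the $\epsilon_{il}$, ordered first by $l$ and then by $i$, and let $z^G$ be the resulting Gaussian version of $z$. Fix a small $\kappa>0$ and a large $K'$, and put $u=n^{\kappa-1/2}h^\nu$. For large $q$, Lemma 1(a) gives $\|z-z^G\|\le u$ outside an event of probability $O(n^{-K'})$. This proves the bound on $\|z\|$.

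Up to $O(n^{-K'})$, the expectation $E\psi_0^f(w+z,t)$ lies between the two values $E\psi_0^f(w+z^G,t\pm u\mathbf 1)$. By the Gaussian case, we may replace $\psi_0^f$ by $\Psi^f$ in both. By Lemma 2(a), both then differ from $E\Psi^f(w+z,t)$ by $\prec u+n^{-K'}$. Since $\kappa$ and $K'$ are arbitrary, the lemma follows. ∎

### A.4. Calibration of the smoothed band

Let $\mathcal X$ be the finite set of points of $e^{-n}\mathbb Z^d$ with norm at most $M_n+1$. Write $F^\pi$ for the image of $F$ under coordinatewise rounding to $\mathcal X$. Let $\mathcal P$ be the simplex of distributions on $\mathcal X$, with directions measured in total variation.

For $0<\kappa\le1/3$, let $\mathcal N_\kappa$ consist of those $F\in\mathcal P$ whose first and second moments, including mixed ones, all differ from those of $P$ by less than $n^{-\kappa}$. These sets are convex and relatively open. They contain $P^\pi$, whose first and second moments differ negligibly from those of $P$.

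Call a function $\Phi(w,a,F)$ on $\mathbb R^d\times[-L,L]\times\mathcal P$ *regular* if:

1. for every $\kappa$, it is smooth where $F\in\mathcal N_\kappa$, and there it and its derivatives of each fixed order are uniformly $\prec1$;
2. on the whole domain, it and its derivatives of each fixed order in $(w,a)$ are bounded by powers of $n$.

Some arguments may be absent. By (A.2), $\sigma$ is regular, uniformly in its coordinates. Let $Z_F$ be a centered Gaussian vector with the covariance of $F$.

**LEMMA 4.** *Let $\Phi$ be regular, and put $H(a,F)=E_F\Phi(S,a,\hat F)$.*

*(a) $H$ is regular.*

*(b) On every $\mathcal N_\kappa$, $H(a,F)-E\Phi(Z_F,a,F)\prec n^{-1/2}$. If $\Phi$ is even in $w$, the difference is $\prec n^{-1}$.*

*(c) If $g(F)$ is regular and $g\prec n^{-k}$ on every $\mathcal N_\kappa$, then $n^kg$ is regular.*

*The conclusions are uniform over families that satisfy the hypotheses uniformly.*

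PROOF: Write the arguments $(S,\hat F)$ as $(n^{-1/2}\sum_{i\le n}v_i,\ n_1^{-1}\sum_{i\le n_1}G_i)$, where position $i$ holds $(v_i,G_i)=(x_i-m_F,\delta_{x_i})$. Let $F\in\mathcal N_\kappa$. By Hoeffding's inequality, the second argument lies in $\mathcal N_{\kappa/2}$ w.o.p. This remains true if a prescribed set of the $G_i$ is replaced by $F$ and boundedly many others are changed arbitrarily. By property 2, the exceptional events contribute negligibly below.

(a) Give each position its own distribution, and differentiate along the diagonal. A derivative of order $r$ in $F$ is a sum of terms, of which $O(n^j)$ differentiate exactly $j\le r$ positions. It suffices to show that each such term is $\prec n^{-j}$.

Condition on the draws in the other positions. One position acts on a function $g(v,G)$ by

$$
\mathcal T_Fg=\sum_xF(x)\,g(x-m_F,\delta_x).
$$

Fix $G_0\in\mathcal P$ and write $v=x-m_F$. Since $\sum_xF(x)v=0$, Taylor's formula gives

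$$
\mathcal T_Fg=g(0,G_0)+\sum_xF(x)\int_0^1\Big\{D_Gg\big(v,G_0+u(\delta_x-G_0)\big)[\delta_x-G_0]+(1-u)D_v^2g(uv,G_0)[v,v]\Big\}\,du.
$$

The first term does not depend on $F$. Each of $D_G$ and $D_v^2$ contributes a factor $O(1/n)$. Differentiation in $F$ only introduces further derivatives of $\Phi$ and powers of $M_n$. Applying the formula in each of the $j$ positions gives the bound $\prec n^{-j}$.

On the exceptional event we differentiate the definition of $\mathcal T_F$, which requires only derivatives in $w$. Derivatives in $a$ pass under the expectation.

(b) Replace the positions one at a time by $(Z_i,F)$, where the $Z_i$ are independent copies of $Z_F$. Let $(S^\circ,F^\circ)$ be the intermediate argument at step $i$, with position $i$ set to $(0,F)$. Expand around this point.

The linear terms have mean zero, and the terms quadratic in $w$ match. Step $i$ therefore changes the expectation by $n^{-3/2}E\,\mathcal A_i(S^\circ,F^\circ)$, up to sign, plus a term $\prec n^{-2}$. Here

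$$
\mathcal A_i=\sum_xF(x)\Big\{\tfrac16D_w^3\Phi[v,v,v]+\tfrac n{n_1}1\{i\le n_1\}\,D_wD_F\Phi[v,\delta_x-F]\Big\},
$$

and we set $\mathcal A_i=0$ outside $\mathcal N_{\kappa/2}$. Summing over $i$ gives the bound $n^{-1/2}$.

The same argument, applied to $\mathcal A_i$ and started from $(S^\circ,F^\circ)$, gives

$$
E\mathcal A_i(S^\circ,F^\circ)-E\mathcal A_i(Z_F,F)\prec n^{-1/2}.
$$

If $\Phi$ is even in $w$, then $\mathcal A_i$ is odd, so its Gaussian expectation vanishes. Each step then contributes $\prec n^{-2}$.

(c) Let $F\in\mathcal N_\kappa$, $G\in\mathcal P$ and $0<\kappa'\le\kappa$. The segment $F+u(G-F)$, $0\le u\le n^{-\kappa'}$, lies in $\mathcal N_{\kappa'/2}$. By (A.4) with $r'$ large,

$$
D^rg(F)[G-F,\dots,G-F]\prec n^{r\kappa'-k}.
$$

A sum of directions $G_i-F$ is a multiple of one such direction, so polarization bounds the mixed derivatives. Every signed measure of mass zero is a multiple of a difference of two such directions. Finally, $\kappa'$ is arbitrary. ∎

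We next describe the Gaussian coverage function

$$
\mathcal G(q)=E\psi_0^0(Z_P,q\sigma(P)),\qquad q>0.
$$

It is the continuous distribution function of $\sup_s|[Z_P]|/[\sigma(P)]$. By Minkowski's inequality, the process $[Z_P]/[\sigma(P)]$ has variance at most one, with equality at $s=0$.

Let $I$ be the interval on which $\mathcal G$ runs from $(1-\alpha)/2$ to $1-\alpha/2$. Then $I\subset[c_0,C\sqrt L]$ for some $c_0>0$. If $\mathsf N$ is the standard normal distribution function, Gaussian isoperimetry gives $\mathsf N^{-1}(\mathcal G(q+u))\ge\mathsf N^{-1}(\mathcal G(q))+u$ for $u\ge0$. Hence

$$
\mathcal G(q+u)-\mathcal G(q)\ge cu,\qquad q\in I,\quad 0\le u\le1. \tag{A.10}
$$

Write $Z_P=w+W\mathbf e$, with independent Gaussian curve and noise parts. By (A.2), $w$ satisfies (A.5) w.o.p. Lemma 3 thus allows us to replace $\psi_0^0$ by $\Psi^0$ in $\mathcal G$, with negligible error.

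Gaussian interpolation bounds the effect of a covariance change by its largest entry times the sum in Lemma 2(b). Together with Lemma 2(a), this gives

$$
E\Psi^0(Z_F,q\sigma(F))-\mathcal G(q)\prec n^{-\kappa},\qquad F\in\mathcal N_\kappa,\quad c_0\le q\le L. \tag{A.11}
$$

Now define a smoothed version of (3.1). Put $\tilde q_0=0$ and

$$
\Phi_k(w,a,F)=\Psi^0\big(w,\{\tilde q_k(F)+a\}\sigma(F)\big),\qquad H_k(a,F)=E_F\Phi_k(S,a,\hat F).
$$

Let $a_k(F)$ be the solution of $H_k(a,F)=1-\alpha$ with $\tilde q_k(F)+a\in I$. If there is no unique solution, set $a_k(F)=\min I-\tilde q_k(F)$. Finally, put $\tilde q_{k+1}=\tilde q_k+a_k$.

**LEMMA 5.** *For every $k\ge0$, the functions $\tilde q_k$, $H_k$ and $n^ka_k$ are regular. For $F\in\mathcal N_\kappa$ and $\tilde q_k(F)+a\in I$,*

$$
H_k(a,F)=\mathcal G(\tilde q_k(F)+a)+o(1),\qquad \partial_aH_k(a,F)\ge c. \tag{A.12}
$$

*For $k\ge1$, $H_k(0,F)-(1-\alpha)\prec n^{-k}$ on every $\mathcal N_\kappa$.*

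PROOF: Suppose that $\tilde q_k$ is regular. Then so is $\Phi_k$, and so is $H_k$ by Lemma 4(a). Lemma 4(b) and (A.11) give

$$
H_k(a,F)-\mathcal G(\tilde q_k(F)+a)\prec n^{-\kappa}
$$

whenever $c_0\le\tilde q_k(F)+a\le\max I+1$. Take a difference quotient with step $n^{-\kappa/2}$, and use (A.10) and $\partial_a^2H_k\prec1$. This proves (A.12).

In particular, on $\mathcal N_\kappa$ the defining equation has a unique solution, in the interior of its range. Implicit differentiation, with denominators bounded below by (A.12), shows that $a_k$ and $\tilde q_{k+1}$ are regular.

It remains to prove the rates. Suppose that $n^ka_k$ is regular, as it is for $k=0$. Fix $F\in\mathcal N_\kappa$ and put

$$
\Delta(w,G)=\Phi_k(w,a_k(G),G)-\Phi_k(w,a_k(F),G).
$$

This is $a_k(G)-a_k(F)$ times an average of $\partial_a\Phi_k$, so $n^k\Delta$ is regular, uniformly in $F$. It is even in $w$ and vanishes at $G=F$. By Lemma 4(b),

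$$
H_{k+1}(0,F)-(1-\alpha)=E_F\Delta(S,\hat F)\prec n^{-k-1}.
$$

The slope bound in (A.12) gives $a_{k+1}\prec n^{-k-1}$ on every $\mathcal N_\kappa$. By Lemma 4(c), $n^{k+1}a_{k+1}$ is regular. ∎

### A.5. Proofs of Theorems 1 and 2

Put $\tau=n^{-1/2}h^\nu$. If the errors are Gaussian, let $\tau$ instead be any fixed negative power of $n$.

Consider the bootstrap chain $F_0=P$, $F_1=\hat P$, $F_2,\dots$, where $F_{j+1}$ is distributed as $\hat F$ under $\mathbb P_{F_j}$. By Hoeffding's inequality, $F_j^\pi\in\mathcal N_{1/3}$ w.o.p. for every fixed $j$.

For a given $k$, call $a$ *admissible* if $|a|\le L$ and $a+\inf_F\tilde q_k(F)\ge c_0/2$. Put $t_a(F)=\{\tilde q_k(F^\pi)+a\}\sigma(F)$.

**LEMMA 6.** *For fixed $j,k\ge0$, uniformly over nonrandom admissible $a$ and $f\in\{0,\beta\}$,*

$$
D:=E_{F_j}(\psi_0^f-\Psi^f)(S,t_a(\hat F))\prec\tau.
$$

PROOF: For a sample from $F_j$, we have w.o.p.

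$$
\min_Jt_{a,J}(\hat F)\ge c,\qquad \max_J|S_{J+1}-S_J|\le L^{-1/4}. \tag{A.13}
$$

The first bound follows from (A.2). For the second, apply Bernstein's inequality under $F_j^\pi$. The summands are bounded by $CM_n$ and have variance at most $CL^{-2}$, so the failure probability is at most $2de^{-cL^{3/2}}$, plus a negligible term.

If $j=0$, write $S=w+W\mathbf e$ with $e_l=n^{-1/2}\sum_{i>n_1}\bar\varepsilon_{il}$. The vector $\mathbf e$ is independent of $(w,\hat F)$. Condition (A.5) holds w.o.p., by (A.13) and the first assertion of Lemma 3. That lemma gives the claim.

Let $j\ge1$. Regard resampling as drawing subject labels, independently of the data. For $2r$ conditionally independent samples from $F_j$,

$$
ED^{2r}=E\prod_{u=1}^{2r}(\psi_0^f-\Psi^f)(S^u,t_a(\hat F^u)). \tag{A.14}
$$

Call a label *single* if it has weight $1/n_1$ in $F_j$. There are $n_1$ single labels in $F_1$. Each single label remains single at the next level with probability at least $1/e$. Changing one draw changes their number by at most two. By the bounded differences inequality, $F_j$ has at least $cn$ single labels w.o.p.

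The same argument gives, w.o.p., disjoint sets $I_u,I_u'$ of single labels, for $u\le2r$, each of size $\lceil cn\rceil$, such that:

- every label in $I_u$ is drawn exactly once in the $2r$ samples together, in a position after $n_1$ in sample $u$;
- no label in $I_u'$ is drawn.

Here $c$ depends on $j$ and $r$. Match each $i\in I_u$ with a distinct $i'\in I_u'$. Condition on all labels, all curves, and the errors of the unmatched subjects. For each matched pair and each $l$, condition also on $\bar\varepsilon_{il}+\bar\varepsilon_{i'l}$ and $|\bar\varepsilon_{il}-\bar\varepsilon_{i'l}|$.

This fixes $m_{F_j}$, because matched labels have equal weights. It also fixes every $\hat F^u$. Moreover,

$$
S^u=w^u+W\mathbf e^u,\qquad e_l^u=\frac1{2\sqrt n}\sum_{i\in I_u}(\bar\varepsilon_{il}-\bar\varepsilon_{i'l}),
$$

where $w^u$ is fixed and the differences have independent symmetric signs. The factors in (A.14) are therefore conditionally independent.

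W.o.p., all differences are bounded by $2M_n$. By (A3), the Marcinkiewicz–Zygmund inequality and a union bound, the conditional variances of all $e_l^u$ lie in $[c,C]$ w.o.p. As before, (A.5) holds w.o.p.

Lemma 3 now bounds the conditional mean of each factor. The factors are $\prec1$ everywhere, so $ED^{2r}\prec\tau^{2r}$. For Gaussian errors, we do not condition on the absolute differences. Then $\mathbf e^u$ is conditionally Gaussian, and the last assertion of Lemma 3 applies. Markov's inequality with large $r$ completes the proof. ∎

**LEMMA 7.** *For fixed $j\ge1$ and $k\ge0$, $q_k(F_j)-\tilde q_k(F_j^\pi)\prec\tau$.*

PROOF: The claim is trivial for $k=0$. Assume it for $k$ and all $j$.

W.o.p., rounding changes $S$ and $\sigma(\hat F)$ negligibly. By Lemmas 2 and 6,

$$
\mathbb P_{F_j}\{T\le\tilde q_k(\hat F^\pi)+a\}-H_k(a,F_j^\pi)\prec\tau. \tag{A.15}
$$

This holds simultaneously for all admissible $a$. To see this, take a union bound over a grid of mesh at most $\tau$. Between grid points, use monotonicity of the probability and $\partial_aH_k\prec1$.

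Fix a small $\kappa>0$. By the induction hypothesis for $j+1$ and Markov's inequality, w.o.p.,

$$
\mathbb P_{F_j}\{|q_k(\hat F)-\tilde q_k(\hat F^\pi)|>n^\kappa\tau\}\le\tau.
$$

Put $a_\pm=a_k(F_j^\pi)\pm n^{3\kappa}\tau$. By (A.12) and $\partial_aH_k\prec1$, both values $\tilde q_k(F_j^\pi)+a_\pm$ lie in $I$. All points within $n^\kappa\tau$ of $a_\pm$ are admissible, because $a_0\in I$ and $a_k=o(1)$ for $k\ge1$. Therefore, w.o.p.,

$$
\mathbb P_{F_j}\{T\le q_k(\hat F)+a_\pm\}=H_k(a_\pm,F_j^\pi)+O(n^{2\kappa}\tau).
$$

By the slope bound in (A.12), these two probabilities lie on opposite sides of $1-\alpha$. The infimum in (3.1) thus lies in $[a_-,a_+]$, which proves the claim for $k+1$. ∎

PROOF OF THEOREM 1: By (A.1), the coverage probability is $E\psi_0^\beta(S,q_k(F_1)\sigma(F_1))$. By Lemma 7 it lies, up to a negligible error, between the two values $E\psi_0^\beta(S,t_a(F_1))$ with $a=\pm n^\kappa\tau$.

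Apply Lemma 6 with $j=0$. Then use Lemma 2(a) to remove $a$ and to round the data. Since $\kappa$ is arbitrary, the coverage differs by $\prec\tau$ from

$$
E_{P^\pi}\Psi^\beta\big(S,\tilde q_k(\hat F)\sigma(\hat F)\big).
$$

Decompose

$$
\Psi^\beta=\Psi^0+\tfrac12(\Psi^\beta+\Psi^{-\beta}-2\Psi^0)+\tfrac12(\Psi^\beta-\Psi^{-\beta}).
$$

The first term contributes $H_k(0,P^\pi)$, which differs from $1-\alpha$ by $\prec n^{-k}$, by Lemma 5. The second contributes $\prec\beta_n^2$, by Lemma 2(c).

For the third term, Lemma 2(c) shows that $\beta_n^{-1}(\Psi^\beta-\Psi^{-\beta})(w,\tilde q_k(F)\sigma(F))$ is regular. It is odd in $w$, so its Gaussian expectation is zero. By Lemma 4(b), this term contributes $\prec n^{-1/2}\beta_n$.

Adding the bounds proves the theorem. For Gaussian errors, take $\tau=n^{-k}$. ∎

PROOF OF THEOREM 2: By (A2), the Marcinkiewicz–Zygmund inequality and Kolmogorov's continuity criterion, $n^{-1/2}\sum_iU_i^{(\nu)}$ is bounded in probability in $C^{\gamma/2}$. By Lemma 1(b), the curve part of $[S]$ differs from this process by $O_P(h^{\gamma/2})$, uniformly. The noise part tends to zero by Lemma 3, and $\|\beta\|_\infty\to0$. This proves the first statement.

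The same argument applies to a Gaussian process with covariance $\Omega$. Together with (A.2), it shows that $[Z_P]/[\sigma(P)]$ converges in law to $\zeta$ in $C[0,1]$. Hence $\mathcal G$ converges to the distribution function of $\sup|\zeta|$, which is strictly increasing at $Q_{1-\alpha}$ by Gaussian isoperimetry.

By (A.12), $\mathcal G(\tilde q_k(F_1^\pi))\to1-\alpha$ in probability. Lemma 7 then gives $q_k(\hat P)\to Q_{1-\alpha}$ in probability. Finally, $F_1^\pi\in\mathcal N_{1/3}$ w.o.p., so (A.2) gives $\sup_s|[\sigma(\hat P)](s)-\Omega(s,s)^{1/2}|=o_P(1)$. ∎
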